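# Minimax Estimation of Genetic Relatedness at All Signal Strengths in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the genetic covariance, variance and correlation of two binary traits under sparse logistic regression models. Existing theory requires the coefficient norms to be bounded and is optimal only up to a logarithmic factor. We remove both restrictions. For Gaussian designs with unknown covariance, the minimax rates of all three functionals are obtained up to constants, with no upper limit on the signal strength $L$. Let $s=k\log p$, where $k$ is the sparsity and $p$ the dimension. For $L\ge1$, the rate for the covariance is
$$\min\Big\{L^2,\ \frac{L^{5/2}}{\sqrt n}+\frac{Ls}{n}+\frac{L^2s^2}{n^2}+\frac{L^6s^{7/2}}{n^4}\Big\}.$$
The correlation can be estimated at the root-$n$ rate exactly when $s\lesssim\min\{L\sqrt n,n^{3/4}\}$, and a confidence interval is given for diverging $L$. For non-Gaussian designs with regular bivariate densities, we determine the rate for the covariance up to a factor $\log^2n$ and show that it can be polynomially slower.

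*KEY WORDS*: Confidence interval; Functional estimation; Genetic correlation; Logistic-normal model; Minimax lower bound.

## 1 Introduction

Genome-wide association data make it possible to measure how much of the genetic risk of one disease is shared with another. With fixed genetic effects, this amounts to estimating bilinear and quadratic functionals of high-dimensional regression vectors. For continuous traits, see Verzelen and Gassiat (2018) and Guo et al. (2019). Wang, Li and Li (2021) treat the covariance of conditional means under working models. Chen, Liu and Mukherjee (2024) treat generalized linear models with bounded signal and $p\asymp n$.

For binary traits $(y,w)$, Ma, Guo, Cai and Li (2022) studied the models
$$P(y=1\mid X)=h(\alpha+X^\top\beta),\qquad P(w=1\mid X)=h(\zeta+X^\top\gamma),\qquad h(t)=\frac{e^t}{1+e^t},$$
where $X\in\mathbb R^p$ is centred with covariance $\Sigma$. They defined the genetic covariance, variance and correlation as
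$$\xi=\beta^\top\Sigma\gamma,\qquad Q=\beta^\top\Sigma\beta,\qquad R=\xi/(\beta^\top\Sigma\beta\,\gamma^\top\Sigma\gamma)^{1/2}.$$
Suppose that $\beta,\gamma$ are $k$-sparse with norms at most $L$, and put $s=k\log p$. Their Theorems 1 and 2 bound the error for $\xi$ from above and below by
$$\frac L{\sqrt n}+(1+L\sqrt{\log n})\frac sn\qquad\text{and}\qquad \frac{L^2}{\sqrt n}+\min\Big\{\frac L{\sqrt n}+\frac sn,L^2\Big\},\tag{1.1}$$
respectively. The lower bound is stated for Gaussian designs and every $L$. The upper bound needs $L\lesssim1$ and $s\lesssim n/\log n$. The restriction on $L$ is inherent in their method, which weights observations by $1/\dot h$. Under a Gaussian design, $E\{(\beta^\top X)^2/\dot h(\beta^\top X)\}\ge Qe^{Q/2}$, so the asymptotic variance grows exponentially.

Strong signals have since been studied for a single regression by Kuchelmeister and van de Geer (2023), Hsu and Mazumdar (2023), Chardon, Lerasle and Mourtada (2024) and, for sparse direction estimation, Matsumoto and Mazumdar (2025). Closest to our problem, Chen and Mazumdar (2026) showed that the minimax rate for the norm of $\beta$ is $\sqrt{L^3/n}$ when $X\sim N(0,I_p)$, $L\geq1$ and $n\gtrsim Lp$. Their result does not cover $p>n$, unknown $\Sigma$, two traits, or smaller samples.

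This paper answers two questions. What are the minimax rates once the bound on $L$ is dropped? How do they depend on the design? For Gaussian designs we prove matching upper and lower bounds, which show that neither expression in (1.1) is sharp in general. The covariance remains estimable to relative error $o(1)$ up to $L\ll n/s^{7/8}$, beyond the range $L\lesssim n/s$ that corresponds to $n\gtrsim Lp$. We also obtain polynomial rates for a class of non-Gaussian designs, and prove that the Gaussian rate is unattainable there.

Throughout, $|\cdot|$ is the Euclidean norm, $\dot f$ is the derivative of $f$, $G$ is an independent standard normal variable, and $p\ge3$. We write
$$s=k\log p,\qquad\Lambda=1+L,\qquad\rho=\Lambda s/n.$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $(n,p,k,L)$.

## 2 Estimation of Genetic Relatedness

### 2.1 Data and a Family of Link Functions

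We observe independent samples $\{(y_i,X_i)\}$ and $\{(w_i,Z_i)\}$ of size $2n$ each, with a common design distribution. Unequal sizes of the same order are handled by discarding the surplus. The data are split into halves $\mathcal D_1$ and $\mathcal D_2$, each with $n$ observations per trait. We assume $|\alpha|,|\zeta|\le A$.

Let $v_0=\pi/\sqrt3$, and let $\ell$ be logistic with mean zero and variance one. For $\mu\in[0,1]$, let $F_\mu$ be the distribution function of
$$\lambda\ell+\sqrt{1-\lambda^2}\,G,\qquad\lambda=\mu^{1/4}.$$
Then $F_1(t)=h(v_0t)$, and
$$Eh(t+\tau G)=F_\mu(t/v),\qquad v=(v_0^2+\tau^2)^{1/2},\quad\mu=(v_0/v)^4.\tag{2.1}$$

For $|a|\le A$ and $b\in\mathbb R^d$, we index the function $f_z(x)=F_\mu(a+b^\top x)$ by
$$z=(\sigma a,\ q,\ \sigma,\ \sigma\mu),\qquad\sigma=(1+|b|^2)^{-1/2},\quad q=\sigma b.$$
These coordinates stay bounded as $|b|\to\infty$. Two classes are used:

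- the logistic class $\mathcal Z_1(d,k)$, in which $\mu=1$ and $b$ is $k$-sparse;
- the logistic-normal class $\mathcal Z_2$, in which $d=2$, $|b|\ge1$ and $0<\mu\le1$.

Define
$$\mathsf d^2(z,z')=\frac{|z-z'|^2}{\sigma+\sigma'+|z-z'|}.$$
The *fit at resolution $m$* over a class minimizes the residual sum of squares of $f_z$ over a fixed maximal subset whose distinct points satisfy $\mathsf d^2\ge m/n$. This subset is finite because $\mathsf d^2(z,z')\le|z-z'|$. Estimation over such nets goes back to Le Cam (1973) and Birgé (1983).

Our pilots are the fits over $\mathcal Z_1(p,k)$ at resolution $s$, computed from $\mathcal D_1$. For the first trait, denote the fit by $\tilde z$ and set $(\tilde\alpha,\tilde\beta)=v_0(\tilde a,\tilde b)$. Define $(\tilde\zeta,\tilde\gamma)$ likewise.

### 2.2 Projection and Refitting for Gaussian Designs

Let $B\in\mathbb R^{p\times2}$ have orthonormal columns whose span contains $\tilde\beta$ and $\tilde\gamma$. Using $\mathcal D_2$, regress $y_i$ on $B^\top X_i$ at resolution $1$. Use the class $\mathcal Z_2$ if $\tilde\sigma\le1/4$, and $\mathcal Z_1(2,2)$ otherwise. From this fit $\hat z$, set
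$$\hat\beta_0=v_0\hat\mu^{-1/4}\hat b,\qquad\hat\tau^2=v_0^2(\hat\mu^{-1/2}-1).$$
Obtain $\hat\gamma_0$ in the same way. Let $\hat\Sigma$ be the pooled second-moment matrix of the $2n$ covariate vectors in $\mathcal D_2$, and let $\hat S=B^\top\hat\Sigma B$. The proposed estimators are
$$\hat\xi=\hat\beta_0^\top\hat S\hat\gamma_0,\qquad\hat Q=\hat\beta_0^\top\hat S\hat\beta_0+\hat\tau^2,\qquad\hat R=\frac{\hat\beta_0^\top\hat S\hat\gamma_0}{(\hat\beta_0^\top\hat S\hat\beta_0\,\hat\gamma_0^\top\hat S\hat\gamma_0)^{1/2}},$$
with $0/0=0$.

The part of $\beta^\top X$ missed by the projection is independent Gaussian noise. By (2.1), it changes the shape of the link as well as its scale, so its variance can be estimated. This source of identification is known in logistic measurement-error models (Küchenhoff, 1995), and Yang and Wu (2026) quantified it near zero signal. We need it uniformly as both the signal and the omitted variance diverge.

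### 2.3 Balanced Bias Correction for Other Designs

For the observations in $\mathcal D_2$, put
$$h_i=h(\tilde\alpha+\tilde\beta^\top X_i),\qquad\dot h_i=h_i(1-h_i),\qquad U_i=(1,\tilde\beta^\top X_i,X_i^\top)^\top.$$
Let $\omega\in\mathbb R^n$ minimize
$$J(\omega)=\Big(\frac1n\sum_i\dot h_i\omega_i^2\Big)^{1/2}+\sqrt{\frac n{\log p}}\,\Big\|\frac1n\sum_i(\dot h_i\omega_i-\tilde\gamma^\top X_i)U_i\Big\|_\infty.$$
Define $h_i'$ and $\omega'$ by exchanging the traits, and set
$$\check\xi=\tilde\beta^\top\hat\Sigma\tilde\gamma+\frac1n\sum_i\omega_i(y_i-h_i)+\frac1n\sum_i\omega_i'(w_i-h_i').\tag{2.2}$$
The estimator of Ma et al. (2022) is (2.2) with Lasso pilots and the inverse weights $\omega_i=\tilde\gamma^\top X_i/\dot h_i$. Trading exact balance for smaller variance follows Javanmard and Montanari (2014) and Hirshberg and Wager (2021). The extra coordinate $\tilde\beta^\top X_i$ accounts for the large error in the norm of the pilot.

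Finally, $\hat\xi$, $\hat Q$ and $\check\xi$ are truncated to the range of their targets over the parameter space, an interval of length $O(L^2)$. This is the only use of $L$ in the procedures.

## 3 Confidence Intervals and Statistical Tests

For strong signals, the leading error in $\hat R$ comes from $\hat S$ alone. This suggests the classical interval for a normal correlation,
$$\mathrm{CI}_\eta(R)=\hat R\pm\Phi^{-1}(1-\eta/2)\,\frac{1-\hat R^2}{\sqrt{2n}}.\tag{3.1}$$
A hypothesized value of $R$ is rejected at level $\eta$ when it falls outside this interval.

## 4 Theoretical Properties

### 4.1 Rates of Convergence and Optimality

We consider two conditions on the design.

**(C1)** $X\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$ for a constant $M>1$.

**(C2)** $EX=0$, and for every $p\times2$ matrix $B$ with orthonormal columns, $B^\top X$ has a density $g_B$ satisfying
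$$K^{-1}1\{\|x\|_\infty\le K^{-1}\}\le g_B(x)\le Ke^{-|x|^2/K}.$$

Condition (C1) implies (C2) with $K=K(M)$. Conditions similar to (C2) appear in Diakonikolas et al. (2020) and Chardon et al. (2024).

For $j=1,2$, let $\Theta_j(k,L)$ consist of the models satisfying (C$j$) with $|\alpha|,|\zeta|\le A$ and with $k$-sparse $\beta,\gamma$ of norm at most $L$. Apart from the intercepts, $\Theta_1$ is the space in the lower bound of Ma et al. (2022). For the correlation we use $\Theta_1^+(k,L)$, in which both norms are instead *at least* $L\ge1$. Define
$$\psi_0=\frac{L\Lambda^{3/2}(1+\rho)^{7/2}}{\sqrt n},$$
$$\psi_\xi=\min\{L^2,\psi_0+\rho+\rho^2\},\qquad\psi_Q=\min\Big\{L^2,\psi_0+\frac sn\Big\},\qquad\psi_R=\frac1{\sqrt n}+\frac s{nL}+\frac{s^2}{n^2}.$$

**Theorem 1 (Rates of Convergence).** *For each $\eta\in(0,1)$ there are $c_0,C>0$, depending only on $(\eta,A,M)$, such that the following holds if $s\le c_0n$. For every $L>0$ and every model in $\Theta_1(k,L)$, with probability at least $1-\eta$,*
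$$|\hat\xi-\xi|\le C\psi_\xi,\qquad|\hat Q-Q|\le C\psi_Q.$$
*For every $L\ge1$ and every model in $\Theta_1^+(k,L)$, we have $|\hat R-R|\le C\psi_R$ with probability at least $1-\eta$.*

**Theorem 2 (Minimax Lower Bound).** *Suppose $2\le k\le p^\nu$ for a constant $\nu<1/2$, and $s\le n$. There is $c=c(\nu,M)>0$ such that, for every $L>0$,*
$$\inf_T\sup_{\Theta_1(k,L)}P(|T-\xi|\ge c\psi_\xi)\ge\frac14,\qquad\inf_T\sup_{\Theta_1(k,L)}P(|T-Q|\ge c\psi_Q)\ge\frac14,$$
*where $T$ ranges over all estimators. For $L\ge1$, the same holds for $R$ and $\psi_R$ over $\Theta_1^+(k,L)$.*

The two theorems match up to constants, and they describe three regimes.

1. For $L\lesssim1$, the rate for both $\xi$ and $Q$ is $\min\{L^2,L/\sqrt n+s/n\}$.
2. For $1\le L\lesssim n/s$, the rate is $L^{5/2}/\sqrt n+Ls/n$ for the covariance and $L^{5/2}/\sqrt n+s/n$ for the variance. The covariance can thus be strictly harder to estimate.
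3. For $L\gg n/s$, the omitted Gaussian component can dominate the logistic noise. The scale is then recovered from a fourth cumulant, which produces the term $L^6s^{7/2}/n^4$.

In particular, for $L\ge1$, we have $\psi_\xi=o(L^2)$ if and only if $s\ll n$ and $L\ll n/s^{7/8}$.

**Theorem 3 (Non-Gaussian Designs).** *Let $\bar\psi=\min\{L^2,\ L\Lambda^{3/2}/\sqrt n+\Lambda^3s/n\}$.*

1. *For every $L>0$ and every model in $\Theta_2(k,L)$, we have $|\check\xi-\xi|\le C\bar\psi$ with probability at least $1-\eta$, where $C=C(\eta,A,K)$.*
2. *Under the conditions of Theorem 2, if $K$ exceeds an absolute constant, then*
$$\inf_T\sup_{\Theta_2(k,L)}P\big(|T-\xi|\ge c\bar\psi/\log^2n\big)\ge1/4.$$

For example, take $s\asymp n^{2/3}$ and $L=n^{1/3}$. The minimax error divided by $L^2$ is of order $n^{-1/3}$ under (C1), but at least of order $1/\log^2n$ under (C2).

Sub-Gaussianity alone does not suffice for strong signals, as Chardon et al. (2024) also observe. With independent $\pm1$ covariates and $\gamma=Le_1$, the choices $\beta=Le_1$ and $\beta=Le_1/2$ give data laws within total variation $2ne^{-L/2}$. The minimax error is then of order $L^2$ once $L\ge2\log(4n)$. For bounded signals, however, the factor $\sqrt{\log n}$ in (1.1) can be removed without any new assumption.

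**Proposition 1.** *Let $X$ be centred with bounded sub-Gaussian norm, and let $|\beta|,|\gamma|\le L\lesssim1$. Suppose that pilots computed from $\mathcal D_1$ estimate $(\alpha,\beta)$ and $(\zeta,\gamma)$ with Euclidean error at most $\varepsilon\lesssim1$. With conditional probability at least $1-t^{-2}$, the inverse-weight version of (2.2) has error at most $C\{t(L+\varepsilon)/\sqrt n+\varepsilon^2\}$.*

At the Lasso rate $\varepsilon^2\asymp s/n$ and for fixed $t$, this is of order $L/\sqrt n+s/n$.

### 4.2 Theoretical Properties of Inference Procedures

**Theorem 4 (Asymptotic Normality).** *Consider a sequence of models in $\Theta_1^+(k,L)$ with $L\to\infty$, $s\ll\min\{L\sqrt n,n^{3/4}\}$, and $|R|$ bounded away from $1$. Then*
$$\frac{\sqrt{2n}\,(\hat R-R)}{1-\hat R^2}\to_dN(0,1),$$
*so the coverage of (3.1) tends to $1-\eta$.*

The inference theory of Ma et al. (2022) requires at least $s\ll\sqrt n$. Theorem 4 shows that strong signals allow polynomially more causal variants. By Theorem 2, root-$n$ accuracy is impossible when $s\gg\min\{L\sqrt n,n^{3/4}\}$.

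## 5 Discussion

Our results are information-theoretic. The pilots use a known bound $k$ and an exhaustive search, and we do not show that the strong-signal rates are attainable in polynomial time. The lower bounds are restricted to $k\le p^\nu$, and a gap of $\log^2n$ remains in Theorem 3. Discrete genotypes are covered only by Proposition 1. Overlapping samples are not treated.

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

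Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *J. Amer. Statist. Assoc.* 114.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Hsu, D. and Mazumdar, A. (2023). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

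Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

Küchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. *Statist. Papers* 36.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Ma, R., Guo, Z., Cai, T. T. and Li, H. (2022). Statistical inference for genetic relatedness based on high-dimensional logistic regression. arXiv:2202.10007.

Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wang, J., Li, S. and Li, H. (2021). A regression-based approach to robust estimation and inference for genetic covariance. arXiv:2106.04106.

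Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

# Supplement

## S1 Proofs of Upper Bound Results

We use three lemmas, proved in Section S3. Here $\|f\|^2=Ef(X)^2$.

**Lemma 1.**

(a) *The functions $\dot F_\mu(t)>0$ and $\partial_\mu F_\mu(t)$ are jointly continuous on $[0,1]\times\mathbb R$, real analytic in $t$, and bounded in absolute value by $Ce^{-|t|}$.*

(b) *$F_\mu$ has mean $0$, variance $1$ and fourth cumulant $6\mu/5$. For each $\mu\in[0,1]$, the functions $\dot F_\mu(t)$, $t\dot F_\mu(t)$ and $\partial_\mu F_\mu(t)$ are linearly independent.*

(c) *For $\mu\le1/16$, we have $(\partial_\mu F_\mu)^2/\{F_\mu(1-F_\mu)\}\le Ce^{-|t|/2}$.*

**Lemma 2.** *Under (C2), $\|f_z-f_{z'}\|\asymp\mathsf d(z,z')$ whenever $z,z'$ both lie in $\mathcal Z_1(d,k)$ or both lie in $\mathcal Z_2$.*

**Lemma 3.** *Assume (C2). Let $\hat z$ be any of the fits of Section 2, with resolution $m$, for a binary response with regression function $f^*$. Suppose $\|f_z-f^*\|\le\kappa$ for some $z$ in the class, and put $\varepsilon=\sqrt{m/n}+\kappa$. With probability at least $1-\eta$,*
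$$|\hat z-z|\le C_\eta(\varepsilon\sqrt\sigma+\varepsilon^2).$$

Each proof below uses finitely many probabilistic bounds. We choose their constants so that the total failure probability is at most $\eta$, and work on the event where all of them hold.

We also need two elementary facts. Integrating the upper bound in (C2) over a plane containing $b$ and a unit vector $u$ gives, for fixed $c>0$,
$$E\exp\{-c|b^\top X|+(u^\top X)^2/(2K)\}\lesssim(1+|b|)^{-1}.\tag{S1.1}$$
Since $|\ddot h|\le\dot h$,
$$\dot h(t+x)\le\dot h(t)e^{|x|},\qquad|h(t+x)-h(t)-\dot h(t)x|\le\dot h(t)x^2e^{|x|}.\tag{S1.2}$$

### S1.1 Proof of Theorem 1

**Step 1: Projection.** The true model has index $z\in\mathcal Z_1(p,k)$ with $(a,b)=(\alpha,\beta)/v_0$. Put $r=1/\sigma=(1+|\beta|^2/v_0^2)^{1/2}$. Lemma 3 gives
$$|\tilde z-z|\lesssim\sqrt{s/(nr)}+s/n.\tag{S1.3}$$
Condition on $\mathcal D_1$. Write $\beta=B\beta_0+\delta$ with $B^\top\Sigma\delta=0$, and put $S=B^\top\Sigma B$ and $\tau^2=\delta^\top\Sigma\delta$. Define $\gamma_0,\delta',\tau'$ likewise. Then
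$$\xi=\beta_0^\top S\gamma_0+\delta^\top\Sigma\delta',\qquad Q=\beta_0^\top S\beta_0+\tau^2,\qquad|\delta^\top\Sigma\delta'|\le\tau\tau'.$$
Also $|\beta_0|\le M|\beta|$ and $\big||\beta_0|-|\beta|\big|\le\sqrt M\tau$. Since $\beta=v_0rq$ and $\tilde q$ lies in the span of $B$,
$$\tau\lesssim r|q-\tilde q|\lesssim\sqrt{rs/n}+rs/n\lesssim r\sqrt{s/n}.\tag{S1.4}$$
The variable $\delta^\top X$ is independent of $B^\top X$. With $v,\mu$ as in (2.1), it follows that
$$E(y\mid B^\top X)=F_\mu\{(\alpha+\beta_0^\top B^\top X)/v\}.\tag{S1.5}$$

**Step 2: Refitting.** For small $c_0$, (S1.3) gives $|\tilde\sigma-\sigma|\le1/12$.

*Case I: $\tilde\sigma>1/4$.* Here $r\le6$, so $\tau^2\lesssim s/n$. By Taylor's theorem, (S1.5) is uniformly within $C\tau^2$ of $h(\alpha+\beta_0^\top B^\top X)$. The $\sigma$-coordinate of this last function is bounded away from zero. Lemma 3 therefore gives, for small $c_0$,
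$$|\hat\beta_0-\beta_0|\lesssim n^{-1/2}+s/n,\qquad|\hat\tau^2-\tau^2|=\tau^2\lesssim s/n.\tag{S1.6}$$

*Case II: $\tilde\sigma\le1/4$.* Here $r\ge3$, so $|\beta|\ge0.9v_0r$ and $v\le v_0r/3+\tau$. For small $c_0$, (S1.4) implies $v\le|\beta_0|\asymp r$. Thus (S1.5) has an index $z_*\in\mathcal Z_2$ with $\sigma_*\asymp v/r$, and Lemma 3 gives
$$|\hat z-z_*|\lesssim\sqrt{\sigma_*/n}+1/n.\tag{S1.7}$$

**Step 3: Covariance and variance.** On $\Theta_1(k,L)$ we have $r\le\Lambda$, so $\tau^2,\tau'^2\lesssim\rho+\rho^2$ and $v\lesssim1+\rho$. Put
$$\varepsilon_0=(1+\rho)^{7/2}\sqrt{\Lambda/n},\qquad\text{so that}\qquad\psi_0=L\Lambda\varepsilon_0.$$
Truncation bounds both errors by $CL^2$. We may therefore assume that $\varepsilon_0$ is below a small constant.

In Case II, (S1.7) yields
$$\frac{|\hat z-z_*|}{\sigma_*\mu}\lesssim v^{7/2}\sqrt{r/n}+v^3r/n\lesssim\varepsilon_0.$$
Since $|q_*|\ge2^{-1/2}$, the quantities $q_*$, $\sigma_*$ and $\sigma_*\mu$ are all estimated with relative error $O(\varepsilon_0)$. Now $\beta_0=v_0q_*\sigma_*^{-3/4}(\sigma_*\mu)^{-1/4}$ and $v^2=v_0^2\mu^{-1/2}$. Hence
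$$|\hat\beta_0-\beta_0|\lesssim r\varepsilon_0,\qquad|\hat\tau^2-\tau^2|\lesssim v^2\varepsilon_0\lesssim r^2\varepsilon_0.\tag{S1.8}$$

Chebyshev's inequality gives $\|\hat S-S\|_{\rm op}\lesssim n^{-1/2}$. In Case I, $|\beta_0|\lesssim\min(L,1)$, and (S1.6) gives $|\hat Q-Q|\lesssim L/\sqrt n+s/n$. In Case II, $r\lesssim L$, and (S1.8) gives $|\hat Q-Q|\lesssim\psi_0$. This proves the bound for $Q$.

In either case, the errors of $\hat\beta_0$ and $\hat\gamma_0$ are $O(\varepsilon_1)$, where $\varepsilon_1=\Lambda\varepsilon_0+s/n$. Therefore
$$|\hat\xi-\xi|\lesssim L\varepsilon_1+\varepsilon_1^2+L^2/\sqrt n+\rho+\rho^2\lesssim\psi_0+\rho+\rho^2.$$
The last step uses $\Lambda^2\varepsilon_0^2\lesssim\psi_0$ for $L\ge1$, and $\Lambda^2\varepsilon_0^2\lesssim1/n$ for $L<1$.

**Step 4: Correlation.** Steps 1 and 2 used no upper bound on the norms, so they apply on $\Theta_1^+(k,L)$. Let $R_0$ be the correlation of $\beta_0^\top B^\top X$ and $\gamma_0^\top B^\top X$. Put $t^2=\tau^2/Q$ and $t'^2=\tau'^2/(\gamma^\top\Sigma\gamma)$. Step 1 gives
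$$\big|R-R_0\sqrt{(1-t^2)(1-t'^2)}\big|\le tt'.$$
Since $Q\asymp r^2$ and $r\gtrsim L$, and likewise for $\gamma$, (S1.4) implies
$$|R-R_0|\lesssim t^2+t'^2\lesssim s/(nL)+s^2/n^2.\tag{S1.9}$$
The number $R_0$ is a Lipschitz function of $S$ and of the directions of $\beta_0$ and $\gamma_0$. In Case II, the direction of $\beta_0$ is that of $q_*$, and its error is $O(n^{-1/2})$ by (S1.7). In Case I, we have $L\lesssim1$ and $|\beta_0|\ge1/2$ for small $c_0$, so (S1.6) bounds the error by $C\psi_R$. This proves the bound for $R$. ∎

### S1.2 Proof of Theorem 4

Since $s/n\to0$, the preceding proof applies eventually for every fixed $\eta$. Since $L\to\infty$, Case II occurs for both traits with probability tending to one. Moreover $\sigma_*=O_P(1/L+\sqrt{s/n})=o_P(1)$.

By (S1.7), replacing $(\hat\beta_0,\hat\gamma_0)$ by $(\beta_0,\gamma_0)$ changes $\hat R$ by $o_P(n^{-1/2})$. Given $\mathcal D_1$, the resulting statistic is the uncentred sample correlation of $2n$ independent centred normal pairs with correlation $R_0$. By the delta method it is asymptotically normal with variance $(1-R_0^2)^2/(2n)$, uniformly over compact subsets of $(-1,1)$. Finally, $R-R_0=o_P(n^{-1/2})$ by (S1.9), and Slutsky's theorem applies. ∎

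### S1.3 Proof of Theorem 3, Part 1

By truncation, we may assume that $\rho$ is below a small constant.

**Step 1: The pilot error.** The bound (S1.3) needs only (C2), and it gives $|\tilde z-z|/\sigma\lesssim\sqrt\rho$. Hence $\tilde r:=1+|\tilde\beta|\lesssim\Lambda$ and $|a-\tilde a|\lesssim\sqrt\rho$. Also
$$b-\tilde b=(\tilde\sigma/\sigma-1)\tilde b+(q-\tilde q)/\sigma.$$
With $U=(1,\tilde\beta^\top X,X^\top)^\top$, it follows that
$$\Delta:=\alpha-\tilde\alpha+(\beta-\tilde\beta)^\top X=\vartheta^\top U,\qquad|\vartheta|\lesssim\sqrt\rho,\quad\|\vartheta\|_0\le2k+2.$$
The same holds for the second trait. In particular, $|\tilde\beta-\beta|$ and $|\tilde\gamma-\gamma|$ are $O(\Lambda\sqrt\rho)$, and both pilots have norm $O(\bar L)$, where $\bar L=L+\Lambda\sqrt\rho$. From now on, condition on $\mathcal D_1$ and write $\dot h$ for $\dot h(\tilde\alpha+\tilde\beta^\top X)$.

**Step 2: The bound $\min J\lesssim\bar L\tilde r^{3/2}$.** Write an affine function as $g=g_0+g_1u^\top X+g_2\bar u^\top X$, where $u,\bar u$ are orthonormal and $\tilde\beta=|\tilde\beta|u$. On the rectangle $|u^\top X|\le1/(K\tilde r)$, $|\bar u^\top X|\le1/K$ we have $\dot h\ge c$. Thus (C2) gives
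$$E\dot hg^2\gtrsim\tilde r^{-1}(g_0^2+g_1^2/\tilde r^2+g_2^2).$$
Consequently $Eg^2\lesssim\tilde r^3E\dot hg^2$. Since $u^\top X=(\tilde\beta^\top X+u^\top X)/\tilde r$, we can also write $g=\vartheta_g^\top U$ with $|\vartheta_g|^2\lesssim\tilde rE\dot hg^2$.

Let $\omega^*$ be the affine function satisfying $E\dot h\omega^*g=E(\tilde\gamma^\top X)g$ for all affine $g$. Taking $g=\omega^*$ and applying Cauchy–Schwarz gives
$$E\dot h\omega^{*2}\lesssim\bar L^2\tilde r^3,\qquad|\vartheta_{\omega^*}|\lesssim\bar L\tilde r^2.$$
Markov's inequality now bounds the first term of $J(\omega^*)$ by $C\bar L\tilde r^{3/2}$.

For each coordinate $U^{(j)}$ of $U$, there are unit vectors $u_1,u_2$ such that
$$|\dot h\omega^*U^{(j)}|\lesssim\bar L\tilde r^2e^{-|\tilde\beta^\top X|/2}\{1+(u_1^\top X)^2+(u_2^\top X)^2\}.$$
By (S1.1), the $l$th absolute moment of this variable is at most $\tilde r^{-1}l!(C\bar L\tilde r^2)^l$ for $l\ge2$. Bernstein's inequality and a union bound show that the centred sample means are, uniformly in $j$,
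$$\lesssim\bar L\tilde r^2\Big(\sqrt{\frac{\log p}{n\tilde r}}+\frac{\log p}n\Big)\lesssim\bar L\tilde r^{3/2}\sqrt{\frac{\log p}n}.$$
The variables $(\tilde\gamma^\top X)U^{(j)}$ have the same expectations and have sub-exponential norms $O(\bar L\tilde r)$. Their centred sample means therefore obey the same bound. Hence $J(\omega)\le J(\omega^*)\lesssim\bar L\tilde r^{3/2}$.

**Step 3: The correction term.** The weights do not depend on the responses in $\mathcal D_2$. Condition also on the covariates, and put $\epsilon_i=y_i-h_i-\dot h_i\Delta_i$. By (S1.2), $|E\epsilon_i|\le\dot h_i\Delta_i^2e^{|\Delta_i|}$. If $|\Delta_i|\le1$, then $\mathrm{Var}(\epsilon_i)\le e\dot h_i$. If $|\Delta_i|>1$, then
$$E|\epsilon_i-E\epsilon_i|=2\mathrm{Var}(y_i)\le2\dot h_i\Delta_i^2e^{|\Delta_i|}.$$
Treating these two groups separately and applying Cauchy–Schwarz gives
$$E\Big|\frac1n\sum_i\omega_i\epsilon_i\Big|\lesssim J(\omega)\Big\{n^{-1/2}+\Big(\frac1n\sum_i\dot h_i\Delta_i^4e^{2|\Delta_i|}\Big)^{1/2}\Big\}.$$
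Since $|\vartheta|$ is small, (S1.1) gives $E\dot h\Delta^4e^{2|\Delta|}\lesssim\rho^2/\tilde r$. Furthermore,
$$\Big|\frac1n\sum_i(\dot h_i\omega_i-\tilde\gamma^\top X_i)\Delta_i\Big|\le J(\omega)\sqrt{\frac{\log p}n}\,\|\vartheta\|_1\lesssim\bar L\Lambda\rho.$$
The variable $(\tilde\gamma^\top X)\Delta$ has mean $\tilde\gamma^\top\Sigma(\beta-\tilde\beta)$ and variance $O(\bar L^2\Lambda^2\rho)$. By Markov's and Chebyshev's inequalities, the first correction in (2.2) therefore estimates this mean with error
$$\lesssim\bar L(\Lambda^{3/2}/\sqrt n+\Lambda\rho)\lesssim L\Lambda^{3/2}/\sqrt n+\Lambda^2\rho.$$
Here we used $\Lambda/n\le\rho$. The second correction is symmetric. The remaining errors are $\tilde\beta^\top(\hat\Sigma-\Sigma)\tilde\gamma=O(\bar L^2/\sqrt n)$ and $(\tilde\beta-\beta)^\top\Sigma(\tilde\gamma-\gamma)=O(\Lambda^2\rho)$, which are no larger. ∎

### S1.4 Proof of Proposition 1

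Condition on $\mathcal D_1$ and define $\Delta$ as above. By (S1.2) and Hölder's inequality, the mean of the first correction differs from $\tilde\gamma^\top\Sigma(\beta-\tilde\beta)$ by at most $E|\tilde\gamma^\top X|\Delta^2e^{|\Delta|}\lesssim\varepsilon^2$. The second correction is symmetric. The total bias is thus $-(\tilde\beta-\beta)^\top\Sigma(\tilde\gamma-\gamma)+O(\varepsilon^2)=O(\varepsilon^2)$.

Since $1/\dot h(t)\le4e^{|t|}$ and the pilots are bounded, each of the three terms in (2.2) has variance $O\{(L+\varepsilon)^2/n\}$. Chebyshev's inequality finishes the proof. ∎

## S2 Proofs of Lower Bound Results

All intercepts are zero in this section. We use Le Cam's method in the following form. If a functional is separated by $2t$ under two priors whose data laws are within total variation $1/2$, then every estimator errs by at least $t$ with probability at least $1/4$ under some model.

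We use a random sparse direction, as in the detection literature (Ingster, Tsybakov and Verzelen, 2010). Put $k'=k-1$, and choose $k'$ disjoint blocks of size $N_0=\lfloor(p-1)/k'\rfloor$ in $\{2,\ldots,p\}$. Let the unit vector $u$ have one entry $k'^{-1/2}$ in each block, at independent uniform positions. For an independent copy $u'$, we have $k'u^\top u'\sim\mathrm{Bin}(k',1/N_0)$. Therefore
$$Ee^{c_1su^\top u'}\le\exp\{4p^{2\nu-1}(p^{2c_1}-1)\}\le1+10^{-4}\tag{S2.1}$$
for all $p$, provided $c_1=c_1(\nu)$ is small enough.

Let $X\sim N(0,I_p)$, with first coordinate $X^{(1)}$. For scalars $b,\tau\ge0$, let $P_{b,\tau,u}$ be the law of $(X,y)$ with coefficient vector $be_1+\tau u$. Let $P^0_{b,\tau}$ be the law with $P(y=1\mid X)=E_Gh(bX^{(1)}+\tau G)$. The next lemma says that the sparse component is indistinguishable from independent noise. It allows $\tau$ to be arbitrarily large.

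**Lemma 4.** *There is $c_2=c_2(\nu)\in(0,1)$ such that, if $\min(\tau,\tau^2)\le c_2(1+b)s/n$ and $N\le4n$, then*
$$\mathrm{TV}\big(E_uP_{b,\tau,u}^{\otimes N},\ (P_{b,\tau}^0)^{\otimes N}\big)\le1/20.$$

### S2.1 Proof of Theorem 2

It suffices to treat each summand of the rates separately. We take $\Sigma=I_p$ except in the last construction.

**The term $\rho+\rho^2$ for $\xi$.** Take $b=L/2$ and $\tau^2=\min\{L^2/4,c(\rho+\rho^2)\}$. For small $c$, Lemma 4 applies. Consider the two priors
$$\beta=be_1+\tau u,\qquad\gamma=be_1\pm\tau u.$$
With the plus sign, the data law is within $1/20$ of $(P^0_{b,\tau})^{\otimes4n}$. Changing the signs of coordinates $2,\ldots,p$ in the second sample preserves this reference law and exchanges the two mixtures. The mixtures are therefore within $1/10$ of each other, while $\xi=b^2\pm\tau^2$.

**The term $s/n$ for $Q$.** Take $\gamma=0$ and $\tau^2=\min(L^2,c_2s/n)$. The law $P^0_{0,\tau}$ is the model with $\beta=0$. Lemma 4 compares it with $\beta=\tau u$, for which $Q=\tau^2$.

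**The term $\psi_0$ for $\xi$ and $Q$.** Fix $\gamma=Le_1$ and put $c_3=c_2/8$.

*Case I: $c_3\rho\le2v_0$.* Here $\psi_0\asymp L\Lambda^{3/2}/\sqrt n$, and we use a two-point argument as in Chen and Mazumdar (2026). Compare $\beta=be_1$ with $\beta=(1+\kappa)be_1$, where $b=L/2$ and $0<\kappa\le1$. The Kullback–Leibler divergence per observation is at most
$$\tfrac12\kappa^2b^2E\{G^2\dot h(bG)\}\lesssim\kappa^2L^2/\Lambda^3.$$
Take $\kappa=c\min\{1,\Lambda^{3/2}/(L\sqrt n)\}$. By Pinsker's inequality the total variation is at most $1/2$, and both functionals change by at least $\kappa L^2/2$.

*Case II: $c_3\rho>2v_0$.* Since $s\le n$, we have $L\ge\Lambda/2\ge\rho/2$. For $0<\kappa\le1$, set
$$(b,v)=(L/4,\ c_3\rho),\qquad(b',v')=(1+\kappa)(b,v),\qquad\tau^2=v^2-v_0^2,\quad\tau'^2=v'^2-v_0^2.$$
The vectors $be_1+\tau u$ and $b'e_1+\tau'u$ have norm at most $L$, and Lemma 4 applies to both. We use them as the two priors for $\beta$.

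By (2.1), the reference laws have regression functions $F_\mu(bX^{(1)}/v)$ and $F_{\mu'}(bX^{(1)}/v)$, with the same argument. Here $\mu,\mu'\le1/16$ and $|\mu-\mu'|\lesssim\kappa v^{-4}$. Lemma 1(c) bounds the Fisher information for $\mu$, so the squared Hellinger distance per observation is
$$\lesssim\kappa^2v^{-8}Ee^{-b|G|/(2v)}\lesssim\frac{\kappa^2}{\rho^7L}.$$
Take $\kappa=c\min\{1,\rho^{7/2}\sqrt{L/n}\}$. The product reference laws are then within total variation $1/10$, so the mixtures are within $1/5$. Both functionals change by at least $\kappa L^2/8\asymp\min(L^2,\psi_0)$.

**The correlation.** Repeat the first construction with $b=L$ and $\tau^2=c(\rho+\rho^2)\le L^2$. The two correlations are $1$ and $(L^2-\tau^2)/(L^2+\tau^2)$. They differ by at least $\tau^2/L^2\asymp s/(nL)+s^2/n^2$.

Finally, take $\beta=Le_1$ and $\gamma=Le_2$, and compare $\Sigma=I_p$ with $\Sigma=I_p+\kappa(e_1e_2^\top+e_2e_1^\top)$. The divergence is $O(n\kappa^2)$ and $R$ changes by $\kappa$. The choice $\kappa=c/\sqrt n$ completes the proof. ∎

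### S2.2 Proof of Theorem 3, Part 2

Put $H=\log(100n)$. The Gaussian constructions for $\xi$ belong to $\Theta_2(k,L)$ when $K$ is large enough, so the lower bound $\psi_\xi$ applies. It remains to obtain $H^{-2}\min(L^2,\Lambda^2\rho)$. If $L\le8H$, this already follows from $\psi_\xi\ge\min(L^2,\rho)$.

Assume $L>8H$. We perturb the design and the coefficient together, an idea used for linear models by Cai and Guo (2017).

**Step 1: Construction.** Put
$$b=L/2,\qquad\tau^2=c\min(1,\rho)/H,\qquad b'=b\{1+\tau^2/(2H)\}.$$
Let $\phi(x)$ be $1/2+bx/(2H)$ truncated to $[0,1]$. Under both hypotheses, $\gamma=Le_1$. Under the null, $X\sim N(0,I_p)$ and $\beta=be_1$.

Under the alternative, draw $X^{(1)}\sim N(0,1)$. Given $X^{(1)}=x$, draw $y$ with log-odds $b'x-\tau^2\{\phi(x)-1/2\}$. Then draw the remaining coordinates from $N(\{y-\phi(x)\}\tau u,I)$. By Bayes' formula, the log-odds of $y$ given $X$ is exactly $b'X^{(1)}+\tau u^\top X$. Thus $\beta=b'e_1+\tau u$, which is $k$-sparse with norm at most $L$.

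The law is invariant under $(X,y)\mapsto(-X,1-y)$, so $EX=0$. The density of $X$ relative to $N(0,I_p)$ lies between $e^{-|u^\top X|-1/2}$ and $e^{|u^\top X|}$. Taking Gaussian conditional expectations given $B^\top X=x$ shows that each bivariate density ratio lies between $ce^{-|x|}$ and $Ce^{|x|}$. Hence (C2) holds with an absolute constant.

Under the alternative, for every $u$,
$$\xi=L\big[b'+\tau^2E\{X^{(1)}(y-\phi(X^{(1)}))\}\big]\ge Lb+L\tau^2\Big(\frac b{2H}-1\Big)\ge Lb+\frac{Lb\tau^2}{4H}.$$
The separation from the null value $Lb$ is thus at least of order $L^2\min(1,\rho)/H^2$.

**Step 2: Total variation.** Generate the covariates of the second sample by the same mechanism, and reveal their latent labels. The responses $w_i$ come from the same kernel under both hypotheses. It therefore suffices to compare $4n$ copies of $(X,y)$.

The conditional laws of $y$ given $X^{(1)}=x$ agree when $|bx|\le H$. Elsewhere, both give probability at most $e^{-H}$ to $y\ne\phi(x)$. The laws of $\{(X_i^{(1)},y_i)\}$ are thus within $4ne^{-H}=0.04$.

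Given these variables, the chi-square divergence between the laws of the remaining coordinates is
$$Ee^{Wu^\top u'}-1,\qquad W=\tau^2\sum_i\{y_i-\phi(X_i^{(1)})\}^2.$$
Under the null, $EW\le4n\tau^2(H/b+e^{-H})\le Ccs$. For small $c$, we have $W\le c_1s$ with probability at least $0.95$. On that event, (S2.1) bounds the conditional total variation by $0.005$. The overall total variation is below $0.1$. ∎

## S3 Proofs of Auxiliary Lemmas

### S3.1 Proof of Lemma 1

Let $a_j=3/(\pi j)^2$, so that $\sum a_j=1/2$ and $\sum a_j^2=1/10$. The characteristic function of $\ell$ is $\sqrt3x/\sinh(\sqrt3x)=\prod_j(1+a_jx^2)^{-1}$. Hence that of $F_\mu$ is
$$\varphi_\mu(x)=e^{-(1-\lambda^2)x^2/2}\prod_j(1+a_j\lambda^2x^2)^{-1}.$$
Differentiating with $\mu=\lambda^4$ gives
$$\partial_\mu\varphi_\mu(x)=\frac{x^4}{20}\chi(\lambda x)\varphi_\mu(x),\qquad\chi(x)=\sum_j\frac{10a_j^2}{1+a_jx^2}.\tag{S3.1}$$
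This expression is continuous at $\mu=0$. The Fourier transforms of $\dot F_\mu$ and $\partial_\mu F_\mu$ are thus $\varphi_\mu(x)$ and $ix^3\chi(\lambda x)\varphi_\mu(x)/20$.

(a) On the strip $|\mathrm{Im}\,x|\le1$ we have $|1+a_j\lambda^2x^2|\ge1-a_j>0$. So $\chi(\lambda x)$ and the infinite product are analytic and uniformly bounded there. Moreover $|\varphi_\mu(x)|\le Ce^{-c|x|}$ on the strip: use the Gaussian factor when $\lambda^2\le1/2$, and the hyperbolic sine otherwise. Fourier inversion gives continuity and analyticity. Shifting the contour to $\mathrm{Im}\,x=\pm1$ gives the bound $Ce^{-|t|}$. Positivity of $\dot F_\mu$ is immediate from the definition.

(b) The cumulants follow from $\log\varphi_\mu(x)=-x^2/2+\mu x^4/20+O(x^6)$. The Fourier transforms of the three functions vanish at the origin to orders exactly $0$, $1$ and $3$. They are therefore linearly independent.

(c) The function $\chi$ is the characteristic function of a variable $V$ whose law is a mixture of Laplace laws with scales $1/(v_0j)$ and weights $10a_j^2$. Take $V$ independent of $(\ell,G)$. Its density is at most $Ce^{-v_0|x|}$, while the density of $\ell$ is of order $e^{-v_0|x|}$. The density of $\ell+V$ is therefore at most $C(1+|x|)$ times that of $\ell$.

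Put $\bar\lambda=\sqrt{1-\lambda^2}\ge\sqrt3/2$ and $H_4(x)=x^4-6x^2+3$. By (S3.1),
$$\partial_\mu F_\mu(t)=\frac1{20}\frac{d^4}{dt^4}P\{\lambda(\ell+V)+\bar\lambda G\le t\}=\frac{E[H_4(G)1\{\lambda(\ell+V)+\bar\lambda G\le t\}]}{20\bar\lambda^4}.$$
The density comparison and Hölder's inequality give
$$|\partial_\mu F_\mu(t)|\lesssim E[(1+|\ell|)|H_4(G)|1\{\lambda\ell+\bar\lambda G\le t\}]\lesssim F_\mu(t)^{3/4}.$$
By symmetry, the same bound holds with $1-F_\mu$ in place of $F_\mu$. The ratio in (c) is thus at most $C\min(F_\mu,1-F_\mu)^{1/2}$, and (a) completes the proof. ∎

### S3.2 Proof of Lemma 2

Put $D=|z-z'|$. By symmetry, assume $\sigma'\le\sigma$. We must show that $\|f_z-f_{z'}\|^2\asymp D^2/(\sigma+D)$.

**Large distances.** Write $b=|b|u$ and $b'=|b'|u'$ with unit vectors $u,u'$, and put $I_u(x)=1\{u^\top x>0\}$. Lemma 1(a) and (S1.1) give $\|f_z-I_u\|^2\lesssim\sigma$, and likewise for $z'$. Integrating (C2) over a double wedge gives $\|I_u-I_{u'}\|^2\asymp|u-u'|$. Also $\big|D-|u-u'|\big|\lesssim\sigma$. The triangle inequality now proves the upper bound for $D>\sigma/2$, and the lower bound for $D\ge C_1\sigma$ with $C_1$ large.

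**Upper bound for $D\le\sigma/2$.** Move along the segment from $z$ to $z'$, recovering $(a,b,\mu)$ by dividing by the $\sigma$-coordinate. Along the segment, that coordinate is of order $\sigma$, and we have $|a|\le A$, $\mu\in[0,1]$ and $1+|b|\gtrsim1/\sigma$.

Let $\bar u$ be a unit vector parallel to $q-q'$. The derivative of $\mu$ along the segment is $O(D/\sigma)$. The derivative of $t=a+b^\top x$ is at most $C(D/\sigma)(1+|t|+|\bar u^\top x|)$ in absolute value. By Lemma 1(a), the derivative of $F_\mu(t)$ is bounded by
$$C(D/\sigma)e^{-|b^\top x|/2}(1+|\bar u^\top x|).$$
By (S1.1) its squared norm is $O(D^2/\sigma)$. Integrating along the segment gives the claim.

**Lower bound for $D\le C_1\sigma$.** Write $b'=b_1'u+b_2'\bar u$, where now $\bar u$ is a unit vector orthogonal to $u$. For $\theta=(\theta_0,\ldots,\theta_3)$, define $\Gamma_\theta(x)=F_{\theta_3}(\theta_0+\theta_1x_1+\theta_2x_2)$. Put
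$$\theta=(a,\sigma|b|,0,\mu),\qquad\theta'=(a',\sigma b_1',b_2',\mu'),\qquad\varepsilon=|\theta-\theta'|.$$
Let $\|\cdot\|_\square$ be the Lebesgue $L^2$ norm on $[-1/K,1/K]^2$. Restricting to $|u^\top X|\le\sigma/K$ and $|\bar u^\top X|\le1/K$, and rescaling, gives $\|f_z-f_{z'}\|^2\gtrsim\sigma\|\Gamma_\theta-\Gamma_{\theta'}\|_\square^2$. We claim that
$$\|\Gamma_\theta-\Gamma_{\theta'}\|_\square\gtrsim\min(1,\varepsilon).\tag{S3.2}$$

Suppose instead that the ratio of the two sides tends to zero along a sequence. Pass to a subsequence along which $\theta\to\bar\theta$. For $\mathcal Z_2$ we have $\bar\theta_1\ge2^{-1/2}$. After passing to a further subsequence, there are three possibilities.

1. *$|\theta'|\to\infty$.* Along a subsequence, $\Gamma_{\theta'}$ converges almost everywhere to the indicator of a half-plane. This is impossible because $0<\Gamma_{\bar\theta}<1$.
2. *$\theta'\to\bar\theta'\ne\bar\theta$.* Then $\Gamma_{\bar\theta}=\Gamma_{\bar\theta'}$ on the square, and hence on $\mathbb R^2$ by analyticity. For $\mathcal Z_1$, this contradicts the strict monotonicity of $F_1$. For $\mathcal Z_2$, it forces $\bar\theta_2'=0$ and the equality of two distribution functions in $x_1$. Comparing their means, variances and fourth cumulants gives $\bar\theta'=\bar\theta$, a contradiction.
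3. *$\theta'\to\bar\theta$.* Let $\iota$ be a limit point of $(\theta'-\theta)/\varepsilon$. With $t=\bar\theta_0+\bar\theta_1x_1$, continuous differentiability gives
$$(\iota_0+\iota_1x_1+\iota_2x_2)\dot F_{\bar\theta_3}(t)+\iota_3\partial_\mu F_{\bar\theta_3}(t)=0$$
on the square, and hence everywhere. For $\mathcal Z_1$ we have $\iota_3=0$, so $\iota=0$. For $\mathcal Z_2$, varying $x_2$ gives $\iota_2=0$, and Lemma 1(b) gives $\iota=0$. Both conclusions contradict $|\iota|=1$.

This proves (S3.2). If $\varepsilon>1/2$, the lower bound follows because $D\le C_1\sigma$. If $\varepsilon\le1/2$, it remains to show that $D\lesssim\sigma\varepsilon$.

We have $|1/\sigma-1/\sigma'|\le|b-b'|\le\varepsilon/\sigma$, so $|\sigma-\sigma'|\le\sigma\varepsilon$. The coordinates $\sigma a$ and $\sigma\mu$ therefore also change by $O(\sigma\varepsilon)$, and $|\sigma'b_2'|\le\sigma\varepsilon$. Finally, put $q_1=\sigma|b|$ and $q_1'=\sigma'b_1'=(\sigma'/\sigma)\theta_1'$. Then $|q_1-q_1'|\le2\varepsilon$, which suffices when $\sigma\ge1/2$. When $\sigma<1/2$, we have $q_1>\sqrt3/2$ and $q_1'>0$, so
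$$|q_1-q_1'|\le2|q_1^2-q_1'^2|=2|\sigma'^2+(\sigma'b_2')^2-\sigma^2|\lesssim\sigma\varepsilon.\qquad∎$$

### S3.3 Proof of Lemma 3

Put $\epsilon=\sqrt{m/n}$. Since $\sigma'\le\sigma+|z-z'|$, Lemma 2 shows that
$$\|f_{z'}-f_z\|\le3t\quad\text{implies}\quad|z'-z|\le D_t:=C(t\sqrt\sigma+t^2).\tag{S3.3}$$

We first count the net points in this ball for $t\ge\varepsilon$. If $D_t\le\sigma/2$, then $D_t\lesssim t\sqrt\sigma$, and the points are at Euclidean distance at least $\epsilon\sqrt{\sigma/2}$ from one another. Otherwise $\sigma\lesssim t^2$, so $D_t\lesssim t^2$, and the points are at distance at least $\epsilon^2$. In both cases, the ratio of radius to separation is $O(t^2/\epsilon^2)$. A volume comparison on each support bounds the count by
$$\binom dk(Ct/\epsilon)^{2(k+3)}\le(Ct/\epsilon)^{Cm},$$
where $d=k=2$ for the planar classes.

The excess loss $\{y-f_{z'}(X)\}^2-\{y-f^*(X)\}^2$ lies in $[-1,1]$. Its mean is $\|f_{z'}-f^*\|^2$, and its variance is at most four times its mean. By Bernstein's inequality, its sample average falls below half its mean with probability at most $\exp(-cn\|f_{z'}-f^*\|^2)$.

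Sum over the shells $t\le\|f_{z'}-f^*\|<2t$, with $t=2^jC_2\varepsilon$ and $j\ge0$. The probability that this happens for some net point in these shells is at most
$$\sum_t\exp\big[m\{C\log(Ct/\epsilon)-c(t/\epsilon)^2\}\big]\le\eta/2$$
for large $C_2$.

By maximality and Lemma 2, some net point is within $C\varepsilon$ of $f^*$. By Chebyshev's inequality, its average excess loss is at most $C_3\varepsilon^2$ with probability at least $1-\eta/2$. Taking $C_2^2>2C_3$ forces $\|f_{\hat z}-f^*\|\le C_2\varepsilon$. Now apply (S3.3). ∎

### S3.4 Proof of Lemma 4

The pairs $(X_i^{(1)},y_i)$ have the same law under both distributions, so we condition on them. Put $g_i(x)=h\{(2y_i-1)(bX_i^{(1)}+\tau x)\}$, and let $\|g\|_l$ be the $L^l$ norm under the standard normal law. Under $P^0_{b,\tau}$, the remaining coordinates are standard normal. Under $P_{b,\tau,u}$, they have likelihood ratio $\prod_ig_i(u^\top X_i)/\|g_i\|_1$.

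Nelson's (1973) hypercontractive inequality states that $Eg(G)g(G')\le\|g\|_{1+\varrho}^2$ for jointly standard normal $G,G'$ with correlation $\varrho\in[0,1]$. Interpolating between $L^1$ and $L^2$ gives
$$\frac{Eg_i(G)g_i(G')}{\|g_i\|_1^2}\le\Big(\frac{\|g_i\|_2^2}{\|g_i\|_1^2}\Big)^{2\varrho/(1+\varrho)}\le e^{2\varrho W_i},\qquad W_i=\log\frac{\|g_i\|_2^2}{\|g_i\|_1^2}\ge0.$$
The conditional chi-square divergence is therefore at most $E_{u,u'}\exp(2u^\top u'\sum_iW_i)-1$.

To bound $EW_i$, put $t=bX_i^{(1)}$ and $\bar h=E_Gh(t+\tau G)$.

If $\tau\le1$, the inequality $\log(1+x)\le x$ gives
$$E(W_i\mid t)\le\frac{\mathrm{Var}_G\,h(t+\tau G)}{\bar h(1-\bar h)}\le\frac{\tau^2E_G\dot h(t+\tau G)^2}{E_G\dot h(t+\tau G)}\lesssim\tau^2e^{-|t|}.$$
Here we used the Gaussian Poincaré inequality, Jensen's inequality and (S1.2).

If $\tau>1$, then $g_i\le1$ gives $W_i\le\log(1/\|g_i\|_1)$. Thus $E(W_i\mid t)$ is at most the binary entropy of $\bar h$. By (2.1) and Lemma 1(a), this entropy is at most $2\sqrt{\bar h(1-\bar h)}\lesssim e^{-|t|/(2v)}$, where $v\asymp\tau$.

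Integrating over $t$ gives, in both cases,
$$EW_i\lesssim\frac{\min(\tau,\tau^2)}{1+b}\le\frac{c_2s}n.$$
For small $c_2$, Markov's inequality gives $2\sum_iW_i\le c_1s$ with probability at least $39/40$. On this event, (S2.1) bounds the conditional total variation by $0.005$. The overall total variation is at most $0.03$. ∎
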